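# Emergent Sphere Packing: The Generators That Maximize Symmetric Precision and Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimensions, a generator can raise its nearest-neighbor Precision by contracting and its Recall by expanding. Symmetric Precision and Recall were designed to penalize both moves. We ask which generator maximizes these symmetric metrics, and find that packings outscore the real distribution. Specifically, for uniform data on a hypersphere in $\mathbb R^d$, we determine the limiting maxima of both metrics for every growth rate of the sample size $N$. One spherical code, disjoint from the real support, attains both maxima, and its scores are asymptotically perfect until $N$ reaches about $d^{d/2}$. We then show that packing is necessary. For every real density on $\mathbb R^d$, the best large-sample value of complement Precision falls short of 1 by $(2^d\Delta_d)^{-K}$ up to logarithmic factors, where $\Delta_d$ is the sphere packing density and $K$ is the number of neighbors. On the hypersphere, the best symmetric Precision encodes the kissing number in the same way. Finally, we give one generator that earns perfect limiting scores on Gaussian, uniform and binary data alike.

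## 1. Introduction

Precision and Recall (Sajjadi et al., 2018; Kynkäänniemi et al., 2019) are standard tools for reporting the fidelity and the diversity of a generative model. Let $X_1,\dots,X_N\sim p_r$ and $Y_1,\dots,Y_N\sim p_g$ be independent real and generated samples in $\mathbb R^d$. Let $B(X_i)$ be the closed ball around $X_i$ that reaches its $K$-th nearest neighbor among the other real samples. Define $B(Y_j)$ likewise within the generated samples, counting repetitions. Then

$$
\mathrm{Precision}=\frac1N\sum_j \mathbf 1\big(\exists i:\ Y_j\in B(X_i)\big),\qquad
\mathrm{cPrecision}=\frac1N\sum_j \mathbf 1\big(\exists i:\ X_i\in B(Y_j)\big).
$$

Exchanging the two samples gives Recall and cRecall. The latter is the Coverage of Naeem et al. (2020).

Khayatkhoei and AbdAlmageed (2023) observed that in high dimensions Precision and cRecall favor generators inside the real support, while Recall and cPrecision favor generators outside it. They proposed

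$$
\mathrm{symPrecision}=\min(\mathrm{Precision},\mathrm{cPrecision}),\qquad
\mathrm{symRecall}=\min(\mathrm{Recall},\mathrm{cRecall}).
$$

This repair works when inflating one member of a pair deflates the other, as it does for the rescalings they studied. Since the metrics are used to rank arbitrary models, we ask: **which generator has the highest expected symPrecision and symRecall, and how high are they?**

The natural candidate is $p_g=p_r$. If distances have no ties, exchangeability gives (Naeem et al., 2020)

$$
\mathbb E\,\mathrm{cPrecision}=\mathbb E\,\mathrm{cRecall}=1-\prod_{j=1}^K\frac{N-j}{2N-j}\longrightarrow 1-2^{-K}.\tag{1}
$$

So the real distribution scores at most $1-2^{-K}+o(1)$ on both symmetric metrics. We show that other generators score higher, and that finding the best one is a sphere packing problem. Throughout, $K$ is fixed. A generator may depend on $p_r$ and $N$, but never on the samples used to evaluate it.

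Section 2 illustrates the mechanism. Section 3 computes the optimal scores on the hypersphere, and Section 4 proves that packing is necessary. Section 5 gives an algebraic generator for data with independent coordinates. Sections 6 and 7 discuss earlier work and open questions.

## 2. A Motivating Example

Let $p_r$ be uniform on the unit sphere, let $N\to\infty$ with $N=o(d)$, and put $t=\sqrt{2\log N/d}$. The largest inner product of a fixed unit vector with $N$ random ones is $(1+o(1))t$ with high probability.

Compare two generators on the sphere of radius $s=1-t/2$. The first is uniform. The second outputs $s$ times a random *one-hot vector*. Up to $o(t)$, the squared nearest-neighbor distances of a typical sample are:

| Generator | real to real | real to generated, or the reverse | generated to generated |
|---|---|---|---|
| uniform | $2-2t$ | $2-3t$ | $2-4t$ |
| one-hot | $2-2t$ | $2-3t$ | $2-2t$ |

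The first row is the known asymmetry. Samples of both kinds have generated nearest neighbors, so cPrecision vanishes and the minimum exposes the contraction.

In the second row, all but a vanishing fraction of the generated samples are unrepeated, and hence orthogonal to all the others. Samples of both kinds now have their nearest neighbor in the *other* set. A union bound shows that even the closest real pair has squared distance at least $2-(2\sqrt2+o(1))t$, which exceeds $2-3t$. So all four metrics tend to 1, and one-hot vectors outscore the real distribution in both fidelity and diversity.

Contraction raises Precision and cRecall, and spacing the generated points better than random points removes the penalty for it. Orthogonal vectors run out at $N\approx d$, but we will see that the effect does not.

## 3. Optimal Generators in High Dimensions

In this section $p_r$ is uniform on the unit sphere of $\mathbb R^d$, and $d,N\to\infty$ at arbitrary relative rates. Passing to a subsequence, we define

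$$
\kappa=\lim\ d\,N^{-2/(d-1)}\in[0,\infty],\qquad g=e^{\kappa/8}\in[1,\infty].
$$

The number $g$ is the largest factor by which moving a point off the sphere can multiply its chance of lying in a given real ball. It limits the two metrics that use real balls. Below, suprema range over all distributions on $\mathbb R^d$, and both bounds equal 1 when $g=\infty$.

**Proposition 3.1.** *In this setting,*

$$
\limsup\ \sup_{p_g}\mathbb E\,\mathrm{Precision}\le 1-e^{-Kg},\qquad
\limsup\ \sup_{p_g}\mathbb E\,\mathrm{cRecall}\le 1-(1+g)^{-K}.
$$

*Proof.* See Appendix B.

The next result shows that taking the minimum with the other two metrics does not lower these ceilings.

**Proposition 3.2.** *There are generators, each uniform on a finite subset of a concentric sphere of radius less than 1, for which*

$$
\mathbb E\,\mathrm{Precision}\to1-e^{-Kg},\quad \mathbb E\,\mathrm{cRecall}\to1-(1+g)^{-K},\quad \mathbb E\,\mathrm{cPrecision}\to1,\quad \mathbb E\,\mathrm{Recall}\to1 .
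$$

*Consequently*

$$
\sup_{p_g}\mathbb E\,\mathrm{symPrecision}\to1-e^{-Kg},\qquad \sup_{p_g}\mathbb E\,\mathrm{symRecall}\to1-(1+g)^{-K},
$$

*and these generators attain both limits at once.*

*Proof.* See Appendix C.

Perfect scores are therefore attainable exactly when $N^{2/(d-1)}=o(d)$. This includes all exponential sample sizes, and indeed all $N\le d^{(1/2-\eta)d}$ with $\eta>0$ fixed. When $\kappa=0$, contraction no longer helps, and the best symRecall falls to the value in (1). The best symPrecision falls only to $1-e^{-K}$. Hence *at no growth rate of $N$ does the real distribution maximize symPrecision*. For $K=3$, the optimum stays above $0.95$ in the limit, while the real distribution scores at most $0.875$.

Finite support is not essential. Every comparison in the metrics involves a distance between a real and a generated sample, and ties have probability zero. Adding sufficiently small Gaussian noise therefore gives smooth generators with the same limits.

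## 4. Emergent Sphere Packing

We now show that every high-scoring generator yields a good packing, whatever the real distribution. Let $\bar B(y,r)$ denote a closed ball. Call a finite set *$u$-separated* if

$$
p_r\big(\bar B(y,|y-y'|)\big)>u\quad\text{for every ordered pair of distinct members } y,y'.
$$

Let $M(u)$ be the supremum of the sizes of such sets. We write $c_K$ for positive constants depending only on $K$.

**Proposition 4.1.** *For every atomless $p_r$ on $\mathbb R^d$, every $N>K$ and every $L>0$,*

$$
c_K\min\Big(1,\frac{N}{M(1/N)}\Big)^{K}\ \le\ 1-\sup_{p_g}\mathbb E\,\mathrm{cPrecision}\ \le\ \Big(\frac{N}{M(L/N)}\Big)^{K}+e^{-L}.
$$

*Proof.* See Appendix D.

When $p_r$ has a density and $N$ is large, these bounds no longer depend on $p_r$. Let $\Delta_d$ be the largest density of a packing of $\mathbb R^d$ by equal balls, and put $D_d=2^d\Delta_d$. Minkowski's bound gives $D_d\ge2$.

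**Proposition 4.2.** *Fix $d$, and let $p_r$ have any density on $\mathbb R^d$. As $N\to\infty$, every limit point of $1-\sup_{p_g}\mathbb E\,\mathrm{cPrecision}$ lies between*

$$
c_K\,D_d^{-K}\qquad\text{and}\qquad \big(1+(K\log D_d)^K\big)\,D_d^{-K}.
$$

*Proof.* See Appendix E.

On the hypersphere, the analogous statement holds for symPrecision itself. Let $A(d,\theta)$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise angles at least $\theta$. Let $V(t)$ be the normalized area of the cap $\{x:x_1\ge t\}$.

**Proposition 4.3.** *Fix $\theta\in(0,\pi/2)$. Let $p_r$ be uniform on the unit sphere, let $N=\lfloor 1/V(\cos\theta)\rfloor$, and put $D=A(d,\theta)/N$. There is $C=C(K,\theta)$ such that, for all large $d$,*

$$
c_K\,D^{-K}\ \le\ 1-\sup_{p_g}\mathbb E\,\mathrm{symPrecision}\ \le\ (\log D)^{C}\,D^{-K}.
$$

*Proof.* See Appendix F.

The quantity $1/V(\cos\theta)$ is the Chabauty–Shannon–Wyner lower bound on $A(d,\theta)$, so $D$ is the factor by which optimal codes beat that bound. At $\theta=\pi/3$ we have $N=(2/\sqrt3)^{d+o(d)}$, and $A(d,\theta)$ is the kissing number. With this many samples, *some generator has expected symPrecision exponentially close to 1 if and only if the kissing number exceeds $(2/\sqrt3)^d$ by an exponential factor*. To our knowledge, whether it does is open.

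## 5. One Generator for Many Real Distributions

The codes behind Proposition 3.2 are random and tailored to the hypersphere. For polynomial sample sizes, the vectors of DeVore (2007) give a simple generator that needs almost no information about the data.

Take a prime $q\in[\sqrt d/2,\sqrt d]$, and identify $q^2$ of the coordinates with $\mathbb F_q^2$. For a polynomial $f$ over $\mathbb F_q$ of degree at most $k$, let $c_f$ be $q^{-1/2}$ times the indicator vector of its graph. Draw a Haar-random orthogonal matrix $O$ once and for all. The generator picks $f$ uniformly and outputs

$$
Y=\big(d-a\sqrt{2d\log N}\big)^{1/2}\,Oc_f .\tag{2}
$$

**Proposition 5.1.** *Let the coordinates of $p_r$ be independent copies of a fixed subgaussian variable $\xi$ with $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\mathbb E\xi^4<13$. Fix $a\in\big(\sqrt{3+\mathbb E\xi^4}-2,\ 2\big)$ and an integer $k\ge1$. If $d,N\to\infty$ with $N\le d^{k/2}$, then symPrecision and symRecall of the generator (2) tend to 1 in probability, jointly over $O$ and the samples.*

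*Proof.* See Appendix G.

The choice $a=1$ is valid whenever $\mathbb E\xi^4<6$. For most $O$, the same generator is therefore judged asymptotically perfect for the standard Gaussian, for the uniform distribution on $[-\sqrt3,\sqrt3]^d$, and for the uniform distribution on $\{\pm1\}^d$. All its outputs have the same norm, so the effect is distinct from the known sensitivity to outliers.

## 6. Related Works

**Failures of Nearest-Neighbor Metrics.** The asymmetry that we exploit is due to Khayatkhoei and AbdAlmageed (2023), who consider subexponential sample sizes. Our proofs do not rely on their propositions. Räisä et al. (2025) find that the symmetric metrics pass a hypersphere sanity check but fail several others. Salvy et al. (2026) show experimentally that they give nonzero scores to disjoint mixtures of spheres, and attribute this to hubness (Radovanović et al., 2010). Closest to our question, Vashist et al. (2026) exhibit two planar pentagons with perfect symmetric scores. Their example fixes both point sets, a setting in which an exact copy is also perfect. We consider independent random samples, where the real distribution is imperfect, and optimize over all generators.

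**Nearest-Neighbor Tests.** For $K=1$, the average of cPrecision and cRecall is one minus the coincidence statistic of Schilling (1986) and Henze (1988). For fixed continuous densities, its limit is largest when the two densities agree. Our generators escape this conclusion because they depend on $N$. Pairs of distributions on which distance-based classifiers do worse than chance appear in Kowalczyk and Chapelle (2005) and Bleakley and Ramdas (2026). There both distributions are designed, whereas here $p_r$ is given. Poisson limits for nearest-neighbor counts go back to Newman et al. (1983), and the limiting tree in Appendix A is the Poisson weighted infinite tree of Aldous and Steele (2004).

**Packings and Codes.** We prove no new packing bound. Using local sparsity to beat the covering bound is an established idea (Krivelevich et al., 2004; Jenssen et al., 2018). The analysis of greedy independent sets through local limits is also standard (Krivelevich et al., 2019). We include it because we need codes that are evenly spread as well as large. The projection step in Appendix F adapts the classical cap argument of Kabatiansky and Levenshtein (1978).

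## 7. Conclusion

We determined the best limiting symPrecision and symRecall on the hypersphere, and tied the remaining gap in fidelity to the density of optimal packings. A practical consequence is that a score above the baseline (1) should not be read as evidence of a better model.

Three questions remain. First, our constructions are asymptotic and concern model distributions. We have not tested whether training with a repulsion term produces the same effect on learned features. Second, we do not know whether the logarithmic factors in Propositions 4.2 and 4.3 are necessary. Third, the optimal generators for hubness-corrected metrics are unknown.

## A. Nearest Neighbors on the Hypersphere

This appendix collects estimates that hold whenever $d,N\to\infty$. Let $\sigma$ be the uniform distribution on the unit sphere, and put $n=d-1$.

**Cap areas.** We have $V(t)=c_d\int_t^1(1-x^2)^{n/2-1}dx$ with $c_d\sim\sqrt{n/2\pi}$. For $0<t<1$, the function $h=-V'/V$ satisfies

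$$
\frac{nt}{1-t^2}\le h(t)\le\frac{nt}{1-t^2}+\frac1t.\tag{3}
$$

For the left inequality, insert the factor $x/t\ge1$ into the integral. For the right one, integrate over $[t,1]$ the identity

$$
-\frac{d}{dx}\frac{(1-x^2)^{n/2}}x=(1-x^2)^{n/2-1}\Big(n+\frac{1-x^2}{x^2}\Big),
$$

and bound the last factor by its value at $t$.

Define $t_u$ by $V(t_u)=u/N$, and put

$$
\tau=t_1,\qquad\delta=1-\tau,\qquad H=\frac{n\tau}{1-\tau^2}.
$$

Under $\sigma$, the variable $\sqrt n\,x_1$ is asymptotically standard normal, so $\sqrt n\,\tau\to\infty$. Hence $H\tau\to\infty$ and $H\delta\to\infty$. By (3), $h\sim H$ within distance $O(1/H)$ of $\tau$. Thus, locally uniformly in $a\in\mathbb R$,

$$
NV(\tau-a/H)\to e^a.\tag{4}
$$

In particular, for fixed $u>0$ we have $t_u=\tau-(\log u+o(1))/H$, $t_u\sim\tau$ and $1-t_u\sim\delta$.

Next, (3) gives $1/N\sim(1-\tau^2)^{n/2}/(\sqrt{2\pi n}\,\tau)$, so $1-\tau^2\sim N^{-2/n}$. If $\kappa<\infty$, this forces $\tau\to1$. In all cases,

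$$
\frac{H\delta^2}{2\tau}=\frac{n(1-\tau^2)}{2(1+\tau)^2}\longrightarrow\frac\kappa8=\log g.\tag{5}
$$

**Cap intersections.** For unit vectors $x,z$, put $\omega(x,z)=NV(\langle x,z\rangle)$. The cap $C_u(z)=\{x:\omega(x,z)\le u\}$ has measure $u/N$. For fixed $u_0,U>0$,

$$
\sup_{\omega(x,z)\ge u_0}\sigma\big(C_U(x)\cap C_U(z)\big)=o(1/N).\tag{6}
$$

Indeed, $|x+z|^2\le2+2t_{u_0}$. So a point of the intersection has inner product at least

$$
t_U\sqrt{2/(1+t_{u_0})}\ \ge\ t_U+t_U(1-t_{u_0})/4
$$

with the direction of $x+z$. Since $Ht_U(1-t_{u_0})\sim n\tau^2/(1+\tau)\to\infty$, (4) gives (6).

**Lemma A.1.** *Fix $T,U>0$ and an integer $r$. Let $z$ be a unit vector, and let $Z_1,\dots,Z_m\sim\sigma$ be independent, with $m/N\to T$. Join two of these $m+1$ points when $\omega\le U$, and label the edge by $\omega$. The labelled depth-$r$ neighborhood of $z$ converges in total variation to the first $r$ generations of a random tree. In this tree, the labels from each vertex to its children form independent Poisson processes of intensity $T$ on $[0,U]$.*

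*Proof.* Explore breadth first, revealing at each step the points in the cap $C_U(x)$ of the current vertex $x$. Fix $u_0\in(0,U)$ and a bound on the number of discovered vertices. Suppose that the vertices discovered so far induce a tree and have pairwise $\omega\ge u_0$.

The undiscovered points are independent and uniform outside the explored caps, which have total measure $O(1/N)$. By (6), $C_U(x)$ meets the caps of the other discovered vertices in measure $o(1/N)$. So the new labels converge in total variation to the stated Poisson process. Also, with probability $1-o(1)$, no new point is joined to an old vertex other than $x$.

Some new label is below $u_0$ with probability at most $Tu_0+o(1)$. Outside this event, (6) applied to $x$ and a new point shows that two new points are joined with probability $o(1)$. Our supposition therefore persists. The first $r$ generations of the limiting tree are finite, so we conclude by letting $u_0\to0$ and then removing the bound on the number of vertices. ∎

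**Covering a point.** Let $R_i$ be the $K$-th smallest value of $\omega(X_i,X_j)$ over $j\ne i$. Then $R_i$ is independent of $X_i$, and converges in law to a $\mathrm{Gamma}(K,1)$ variable $\Gamma$. Moreover,

$$
\mathbb P(R_i>u)=\mathbb P\big(\mathrm{Bin}(N-1,u/N)<K\big)\le e^{K-u/4}.\tag{7}
$$

**Lemma A.2.** *Let $\varphi=\varphi_d\ge0$ be nondecreasing, with $\varphi(u)\to\gamma u$ for every $u>0$, where $0<\gamma<\infty$. For a unit vector $z$, put $P=\mathbb P(\exists i:\omega(z,X_i)\le\varphi(R_i))$. Then $\liminf P\ge1-e^{-K\gamma}$. If also*

$$
\lim_{U\to\infty}\limsup_{d\to\infty}\ \mathbb E[\varphi(R_1);R_1>U]=0,\tag{8}
$$

*then $P\to1-e^{-K\gamma}$.*

*Proof.* Apply Lemma A.1 with $T=1$, depth 2 and cutoff $(\gamma+1)U$. In the tree, the values $R_i$ of the children of $z$, truncated at the cutoff, are independent of each other and of the labels $\omega(z,X_i)$. The number of qualifying indices with $R_i\le U$ is therefore asymptotically Poisson with mean $\gamma\,\mathbb E[\Gamma;\Gamma\le U]$. This mean tends to $K\gamma$ as $U\to\infty$. The expected number of qualifying indices with $R_i>U$ is at most $\mathbb E[\varphi(R_1);R_1>U]$. ∎

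**The effect of contraction.** For unit vectors $x,x',z,z'$ and $s>0$, expanding the squares gives

$$
\begin{aligned}
|x-sz|\le|x-x'|&\iff\langle x,z\rangle\ge\alpha_s(\langle x,x'\rangle),&\quad \alpha_s(t)&=t-\frac{(1-s)(1+s-2t)}{2s},\\
|x-sz|\le|sz-sz'|&\iff\langle x,z\rangle\ge\beta_s(\langle z,z'\rangle),&\quad \beta_s(t)&=t+\frac{(1-s)(1+s-2st)}{2s}.
\end{aligned}\tag{9}
$$

Both functions are increasing in $t$.

## B. Proof of Proposition 3.1

We may assume $\kappa<\infty$. The plan is to grant a generated point the most favorable radius separately for each real ball, and then to apply Lemma A.2.

For $t>1/2$ and every $s>0$,

$$
\alpha_s(t)=\frac{s^2+2t-1}{2s}\ge\sqrt{2t-1}.
$$

Put $\varphi(u)=NV(\sqrt{2t_u-1})$ if $t_u>1/2$, and $\varphi(u)=N$ otherwise. Let $y\in\mathbb R^d$ have direction $z$, chosen arbitrarily if $y=0$. The origin lies in $B(X_i)$ only if $t_{R_i}\le1/2$, so in all cases

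$$
y\in B(X_i)\ \Longrightarrow\ \omega(z,X_i)\le\varphi(R_i).\tag{10}
$$

We have $t-\sqrt{2t-1}=(1-t)^2/(t+\sqrt{2t-1})$ and $\tau\to1$. Hence (4) and (5) give $\varphi(u)\to gu$.

To verify (8), put $t_*=1-(\kappa+2)/n$ and $u_*=NV(t_*)$. For $t\ge t_*$ and large $d$, (3) gives

$$
\log\frac{V(\sqrt{2t-1})}{V(t)}\le(1-t)^2\Big(\frac n{1-t}+2\Big)\le\kappa+3 .
$$

So $\varphi(u)\le e^{\kappa+3}u$ for $u\le u_*$. For large $d$ we also have

$$
V(t_*)\ge \frac1n\Big(\frac{\kappa+2}n\Big)^{n/2},\qquad N\ge N_0:=\Big(\frac n{\kappa+1}\Big)^{n/2}.
$$

Therefore $u_*/\log N\ge V(t_*)N_0/\log N_0\to\infty$. By (7),

$$
\mathbb E[\varphi(R_1);R_1>U]\le e^{\kappa+3}\,\mathbb E[R_1;R_1>U]+Ne^{K-u_*/4},
$$

and (8) follows. Lemma A.2 and (10) now bound the probability that $y$ is covered by $1-e^{-Kg}+o(1)$, uniformly in $y$. This proves the bound on Precision.

For cRecall, (10) and the independence of $X_1$ and $R_1$ give $\mathbb E[p_g(B(X_1))\mid R_1]\le\varphi(R_1)/N$. By Jensen's inequality, for every $p_g$,

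$$
1-\mathbb E\,\mathrm{cRecall}=\mathbb E\big(1-p_g(B(X_1))\big)^N\ge\mathbb E\Big(1-\frac{\varphi(R_1)}N\Big)^N\to\mathbb E\,e^{-g\Gamma}=(1+g)^{-K}.\qquad∎
$$

## C. Proof of Proposition 3.2

We first choose the radius, then build a random code that is well separated and evenly spread, and finally evaluate the metrics. Fix $\rho,L>0$. Let $\gamma=g$ if $g<\infty$, and otherwise fix any $\gamma>1$.

**The radius.** The function $s\mapsto H(\tau-\alpha_s(\tau))$ is continuous on $[\tau,1]$. It vanishes at $s=1$ and equals $H\delta^2/(2\tau)$ at $s=\tau$. By (5), we can choose $s=s_d\in[\tau,1)$ so that its value tends to $\log\gamma$. For fixed $u$,

$$
1+s-2t_u\sim1+s-2\tau\ge\delta,\qquad 1+s-2st_u\le(3+o(1))\delta .
$$

Hence $H(t_u-\alpha_s(t_u))\to\log\gamma$ and $H(\beta_s(t_u)-t_u)\le3\log\gamma+o(1)$. By (4), for large $d$,

$$
\varphi(u):=NV(\alpha_s(t_u))\to\gamma u,\qquad NV(\beta_s(t_L))\ge L':=\frac L{2\gamma^3}.\tag{11}
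$$

**The code.** Define $T$ by $\log(1+TL)=\rho L$. Draw $m=\lceil TN\rceil$ independent points from $\sigma$, with independent uniform marks in $[0,1]$. Say that two points *conflict* if $\omega\le L$. In order of increasing mark, accept each point that conflicts with no previously accepted point. Let $\mathcal C$ be the accepted set.

We claim that, for fixed $u$ and any unit vector $z$ independent of $\mathcal C$,

$$
W_u:=|\mathcal C\cap C_u(z)|\ \text{ converges in law to }\ \mathrm{Poisson}(\rho u).\tag{12}
$$

Whether a point is accepted is determined by the conflict paths from it along which marks decrease. The expected number of such paths with $r$ edges that start in $C_u(z)$ is at most $(mu/N)(mL/N)^r/(r+1)!$. As $r\to\infty$, this tends to zero uniformly in $d$. The same holds in the tree of Lemma A.1 with $U=\max(u,L)$, so we may compute the limit in that tree.

There the children of $z$ are accepted independently of each other and of their labels. Let $\pi(x)$ be the probability that a vertex with mark $x$ is accepted within its own subtree. Its accepted conflicting children with smaller marks form a Poisson count, so

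$$
\pi(x)=\exp\Big(-TL\int_0^x\pi\Big),\qquad\text{whence}\qquad\pi(x)=\frac1{1+TLx}.
$$

Since $T\int_0^1\pi=\rho$, this proves (12).

For uniform $z$, we have $\mathbb E[W_u\mid\mathcal C]=u|\mathcal C|/N$. The second moments of $W_u$ are bounded, so (12) and Jensen's inequality give

$$
\limsup\ \mathbb E\big||\mathcal C|/N-\rho\big|\le\sqrt{\rho/u}.
$$

As $u$ is arbitrary, $|\mathcal C|/N\to\rho$ in probability.

**The metrics.** Let $p_g$ be uniform on $s\mathcal C$, and for now include $\mathcal C$ in the expectations. The numbers of times that boundedly many given codewords are drawn are asymptotically independent $\mathrm{Poisson}(1/\rho)$ variables. If a codeword $c$ is drawn exactly once, then by (9) and (11) the ball of the sample $sc$ contains $C_{L'}(c)$.

- *Precision.* By (9), $sc\in B(X_i)$ if and only if $\omega(c,X_i)\le\varphi(R_i)$. Lemma A.2 gives $\liminf\mathbb E\,\mathrm{Precision}\ge1-e^{-K\gamma}$, whatever the code.
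- *cPrecision.* The sample $Y_1$ is unrepeated with probability tending to $e^{-1/\rho}$. Hence $\liminf\mathbb E\,\mathrm{cPrecision}\ge e^{-1/\rho}(1-e^{-L'})$.
- *Recall.* By (12), the number of codewords in $C_{L'}(X_1)$ drawn exactly once is asymptotically Poisson with mean $L'e^{-1/\rho}$. Hence $\liminf\mathbb E\,\mathrm{Recall}\ge1-\exp(-L'e^{-1/\rho})$.
- *cRecall.* The number of distinct drawn codewords in $C_u(X_1)$ is asymptotically Poisson with mean $u\rho(1-e^{-1/\rho})$. The ball $B(X_1)$ contains a generated sample exactly when this number is positive at $u=\varphi(R_1)$. Since $R_1$ is independent of $X_1$ and of the generated samples, $\mathbb E\,\mathrm{cRecall}\to1-\big(1+\gamma\rho(1-e^{-1/\rho})\big)^{-K}$.

Now take $\rho=L=j^4$, and $\gamma=j+1$ if $g=\infty$. Let $j\to\infty$ sufficiently slowly with $d$. The four lower bounds then tend to the values in the proposition.

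Choose a realization of $\mathcal C$ for which the sum of the four expected metrics is at least its average. Each metric is at most its target value plus $o(1)$, trivially or by Proposition 3.1. So each converges to its target. The statements about the symmetric metrics follow from $x+y-1\le\min(x,y)\le x$ on $[0,1]^2$. ∎

## D. Proof of Proposition 4.1

For the upper bound, let $p_g$ be uniform on an $(L/N)$-separated set of size $M$. The sample $Y_1$ has at least $K$ other copies with probability at most $(N/M)^K$. Otherwise $B(Y_1)$ reaches another point of the set, so $p_r(B(Y_1))>L/N$. It then misses all real samples with probability at most $e^{-L}$.

The lower bound is the case $G=\mathbb R^d$ of the following lemma. Put $c=(2K)^{-K}/(4e)$.

**Lemma D.1.** *Suppose that $\mathbb E\,\mathrm{cPrecision}\ge1-\varepsilon$ with $0<\varepsilon\le c/4$, and that $p_g(G)\ge1/2$. Then $G$ contains a $(1/N)$-separated set of size at least $N/(16\eta)$, where $\eta=(4\varepsilon/c)^{1/K}\le1$.*

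*Proof.* Write $y\to y'$ if $p_r(\bar B(y,|y-y'|))\le1/N$, and put $w(y)=p_g\{y':y\to y'\}$. If $Y_1\to Y_j$ for at least $K$ indices $j\ne1$, then $p_r(B(Y_1))\le1/N$. In that case $B(Y_1)$ misses all real samples with probability at least $(1-1/N)^N\ge1/4$. With $w'=\min(w,1/N)$,

$$
\mathbb P\big(\mathrm{Bin}(N-1,w)\ge K\big)\ge\binom{N-1}Kw'^K(1-1/N)^{N-1}\ge\frac1e\Big(\frac{Nw'}{2K}\Big)^K.
$$

Therefore $\varepsilon\ge c\,\mathbb E\big[\min(1,Nw(Y_1))^K\big]$. Markov's inequality gives $p_g\{Nw>\eta\}\le1/4$, so the set $G'=G\cap\{Nw\le\eta\}$ has measure at least $1/4$.

Draw $m=\lceil N/(8\eta)\rceil$ independent points from $p_g$ conditioned on $G'$. The expected number of ordered pairs related by $\to$ is at most $m(m-1)\cdot4\eta/N\le m/2$. Fix an outcome with at most this many pairs, and delete one point from each. At least $m/2$ points remain. They are distinct, because $y\to y$ for atomless $p_r$, and they are $(1/N)$-separated. ∎

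## E. Proof of Proposition 4.2

It suffices to show that $uM(u)\to D_d$ as $u\to0$, and then to apply Proposition 4.1 with $L=K\log D_d$. We do so by reducing to regions on which the density $f$ is nearly constant.

Fix $\eta\in(0,1/2)$. Lebesgue's differentiation theorem, Egorov's theorem and inner regularity provide disjoint compact sets $F_1,\dots,F_J$, constants $f_j>0$, and $r_0>0$ such that:

- $p_r(\bigcup_jF_j)\ge1-\eta$, and $f_j\le f\le(1+\eta)f_j$ on $F_j$;
- every closed ball $B$ of radius at most $r_0$ that meets $F_j$ satisfies $(1-\eta)f_j\le p_r(B)/\mathrm{vol}(B)\le(1+2\eta)f_j$.

Let $v_r$ be the volume of a ball of radius $r$. We use two standard consequences of the definition of $\Delta_d$, for compact $F$ and $r\to0$. First, $F$ contains $(D_d\,\mathrm{vol}F-o(1))/v_r$ points at mutual distances at least $r$, by averaging over translates of a packing. Second, any $o(1)$-neighborhood of $F$ contains at most $(D_d\,\mathrm{vol}F+o(1))/v_r$ such points, by covering $F$ with finitely many open cubes.

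**Lower bound.** Place such points in each $F_j$, at the spacing $r_j$ defined by $(1-2\eta)f_jv_{r_j}=u$. The sets $F_j$ are at positive distances from each other, so the union is $u$-separated for small $u$. This gives

$$
\liminf uM(u)\ge D_d\,(1-2\eta)(1-\eta)/(1+\eta).
$$

**Upper bound.** Take a $u$-separated set. Around each member $y$, choose a closed ball $B_y$ with $p_r(B_y)=u$. It contains no other member. If $x\in B_y\cap B_{y'}$, then $yy'$ is the strictly longest side of the triangle $xyy'$, so the angle at $x$ exceeds $\pi/3$. Hence no point lies in more than $A(d,\pi/3)$ of the balls, and at most $A(d,\pi/3)\,\eta/u$ of them miss $\bigcup_jF_j$.

Suppose that $B_y$ meets $F_j$ and that $u$ is small. Its radius is at most $r_0$, since otherwise it would contain a ball of radius $r_0$ that meets $F_j$ and has mass greater than $u$. Thus

$$
\frac u{(1+2\eta)f_j}\le\mathrm{vol}(B_y)\le\frac u{(1-\eta)f_j}.
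$$

These centers lie within $o(1)$ of $F_j$, and so there are at most $(1+2\eta)f_j(D_d\,\mathrm{vol}F_j+o(1))/u$ of them. Summing over $j$ gives

$$
\limsup uM(u)\le(1+2\eta)D_d+A(d,\pi/3)\,\eta.
$$

Letting $\eta\to0$ completes the proof. ∎

## F. Proof of Proposition 4.3

Put $t=\cos\theta$. Jenssen et al. (2018) prove that $A(d,\theta)\ge c_\theta\,d/V(t)$ for some $c_\theta>0$ and all large $d$. Thus $D\to\infty$, while the volume bound gives $D\le e^{O(d)}$. We first turn a generator into a code, and then a code into a generator.

**From a generator to a code.** Suppose that $\mathbb E\,\mathrm{symPrecision}\ge1-\varepsilon$ with $\varepsilon>0$. Since $D\ge1$, we may assume that $\varepsilon$ is below a small constant depending on $K$.

If $|y|\ge1$, every real ball containing $y$ also contains $y/|y|$. By Lemma A.2 with $\varphi(u)=u$, for which (7) gives (8), such a point is uncovered with probability at least $e^{-K}/2$ for large $d$. Hence $p_g\{|y|\ge1\}\le2e^K\varepsilon\le1/2$.

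Lemma D.1 now gives a $(1/N)$-separated subset of the open unit ball with at least $N/(16\eta)\ge2$ points. It excludes the origin, because centered balls of radius less than 1 have $p_r$-measure zero.

Take two members $sz$ and $s'z'$, where $z,z'$ are unit vectors and $s\le s'<1$. If $\langle z,z'\rangle\ge t$, then

$$
|sz-s'z'|^2\le s^2+s'^2-2ss't\le1+s^2-2st,
$$

because $(1-s')(1+s'-2st)\ge0$. The ball $\bar B(sz,|sz-s'z'|)$ would then meet the sphere inside $\{x:\langle x,z\rangle\ge t\}$. This cap has measure at most $1/N$, contradicting separation.

So the directions form a code with angle $\theta$, and $A(d,\theta)\ge N/(16\eta)$. By the definition of $\eta$, this says that $\varepsilon\ge c_KD^{-K}$.

**Widening the code.** Put $\lambda=\log\log D$, so that $\lambda\to\infty$ and $\lambda=O(\log d)$. Define

$$
H_0=\frac{nt}{1-t^2},\qquad t[r]=t-\frac{r\lambda}{H_0},\qquad s=1-\frac{6\lambda}{H_0(1-t)}.
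$$

By (3) and (9), for bounded $r$,

$$
NV(t[r])=(\log D)^{r+o(1)},\qquad\alpha_s(t[r])=t[r+6+o(1)],\qquad\beta_s(t[r])=t[r-6+o(1)].\tag{13}
$$

Let $\zeta=9\lambda/H_0$, $a^2=2\zeta/(1-t)$ and $b^2=a^2(1+t)/(2t)$, so that $a^2-tb^2=\zeta$. Take an optimal code and a uniformly random unit vector $z$. Keep the codewords whose inner product with $z$ lies in $[a,b]$, project them onto $z^\perp$, and normalize. Their inner products are at most

$$
\frac{t-a^2}{1-b^2}\le t-\zeta=t[9].
$$

The expected fraction kept is at least $c_d(b-a)(1-b^2)^{n/2}\ge e^{-O(\lambda)}$. So there is a code $\mathcal C$ with inner products at most $t[9]$ and size at least $A(d,\theta)(\log D)^{-O(1)}$. Let $p_g$ be uniform on $s\mathcal C$.

**cPrecision.** Unless $Y_1$ has at least $K$ other copies, its ball contains a cap of level $\beta_s(t[9])=t[3+o(1)]$. By (13),

$$
1-\mathbb E\,\mathrm{cPrecision}\le(N/|\mathcal C|)^K+\exp\big(-(\log D)^{3+o(1)}\big)\le(\log D)^{O(1)}D^{-K}.
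$$

**Precision.** Fix a codeword $c$, and let $Q=\{x:\langle x,c\rangle\ge t[2]\}$. Call two unit vectors *adjacent* if their inner product is at least $t[-3]$. We have $\alpha_s(t[-3])=t[3+o(1)]\le t[2]$. So if a real sample in $Q$ is adjacent to no other real sample, its ball contains $sc$.

Put $w=\sigma(Q)$ and $v=V(t[-3])$, so that

$$
Nw=(\log D)^{2+o(1)},\qquad Nv=(\log D)^{-3+o(1)}.
$$

The number $J$ of real samples in $Q$ lies in $[Nw/2,2Nw]$ except with probability $2e^{-Nw/8}$. Condition on which indices these are.

Each outside sample is adjacent to a fraction at most $v/w$ of $Q$. These fractions are independent, and their sum has mean at most $2Nv=o(1)$. By Chernoff's bound, the sum exceeds $1/32$ with probability at most $e^{-w/(32v)}$. Condition on outside samples for which it does not.

Suppose that every inside sample has an adjacent sample. Two-color a spanning forest of the adjacency graph on the inside samples, and take the smaller color class in each nontrivial component. This gives a set $I$ of at most $J/2$ inside samples such that every other inside sample is adjacent to $I$ or to an outside sample. A union bound over $I$ bounds the probability of this event by

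$$
2^J\big(1/32+Jv/w\big)^{J/2}\le2^{-J}.
$$

Altogether, $1-\mathbb E\,\mathrm{Precision}\le\exp(-(\log D)^{2-o(1)})=o(D^{-K})$. Adding the deficits of Precision and cPrecision proves the upper bound. ∎

## G. Proof of Proposition 5.1

The proof compares the three distances in the table of Section 2. Put $\ell=\sqrt{2d\log N}$ and $b=\sqrt{3+\mathbb E\xi^4}\in[2,4)$. Fix $\eta>0$ with

$$
a+2-\eta\ge b+\eta,\qquad a+\eta<2 .
$$

**Tail estimates.** Call $x\in\mathbb R^d$ *regular* if $\big||x|^2-d\big|\le d^{2/3}$, $|\sum_ix_i|\le d^{2/3}$ and $\|x\|_\infty\le\log d$. After averaging over $O$, each $Y_j$ is uniform on a sphere of squared radius $d-a\ell$. Standard subgaussian and Bernstein bounds therefore show that all $2N$ samples are regular with high probability.

Let $X\sim p_r$. For fixed $r>0$, uniformly in regular $x$,

$$
\mathbb P\big(2\langle x,X\rangle\ge r\ell\big)=N^{-r^2/4+o(1)},\qquad
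\mathbb P\big(|X|^2-2\langle x,X\rangle\le d-r\ell\big)=N^{-r^2/b^2+o(1)}.\tag{14}
$$

To prove the second estimate, put $S=d-|X|^2+2\langle x,X\rangle$. This is a sum of independent centered terms with subexponential norms $O(\log d)$. Its variance is

$$
d(\mathbb E\xi^4-1)+4|x|^2-4\,\mathbb E\xi^3\sum_ix_i=(b^2+o(1))d.
$$

For fixed real $\lambda$, Taylor expansion gives

$$
\log\mathbb E\exp\Big(\frac{\lambda S\log N}{\ell}\Big)=\Big(\frac{\lambda^2b^2}4+o(1)\Big)\log N+O\big(d^{-1/2}\log^5d\big).
$$

By the Gärtner–Ellis theorem, along any sequence of regular $x$, the variable $S/\ell$ satisfies a large deviation principle with speed $\log N$ and rate function $r^2/b^2$. This is the second estimate. The first is proved identically, with variance $(4+o(1))d$.

**Real balls.** Call $X_i$ *crowded* if the squared radius of $B(X_i)$ is less than $|X_i|^2+d-(b+\eta)\ell$. Given a regular $X_i$, a union bound and (14) show that this has probability at most $N^{1-(1+\eta/b)^2+o(1)}\le N^{-\eta/2}$. Moreover,

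$$
2\langle X_i,Y_j\rangle\ge(2-\eta)\ell\ \Longrightarrow\ |X_i-Y_j|^2\le|X_i|^2+d-(a+2-\eta)\ell.\tag{15}
$$

In that case $Y_j\in B(X_i)$, unless $X_i$ is crowded.

**Generated balls.** Distinct polynomials agree in at most $k$ places, so $\langle c_f,c_{f'}\rangle\le k/q$. The ball of an unrepeated generated sample therefore has squared radius at least

$$
2(d-a\ell)(1-k/q)=2d-(2a+o(1))\ell.\tag{16}
$$

There are $q^{k+1}$ polynomials, and $N/q^{k+1}\to0$. So with high probability $Y_1$ is unrepeated, and so are at least $N/2$ generated samples.

**Precision.** Given a regular $Y_1$, the number of indices $i$ with $2\langle X_i,Y_1\rangle\ge(2-\eta/4)\ell$ is binomial with mean $N^{\eta/4-\eta^2/64+o(1)}\to\infty$. The expected number of these samples that are regular and crowded is at most $N^{\eta/4-\eta/2}\to0$. By (15), $Y_1$ is covered with high probability.

**cPrecision.** By (14), with high probability some $i$ satisfies $|X_i|^2-2\langle X_i,Y_1\rangle\le d-(b-\eta)\ell$. Then $|X_i-Y_1|^2\le2d-(a+b-\eta)\ell$. Since $b-\eta>a$, (16) gives $X_i\in B(Y_1)$.

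**Recall and cRecall.** The direction of $O^{\mathsf T}X_1$ is uniform and independent of the polynomials drawn. Represent it as $G/|G|$, with $G$ standard Gaussian. By Slepian's inequality, the maximum of $\langle G,c_f\rangle$ over $\lceil N/2\rceil$ unrepeated polynomials stochastically dominates

$$
\sqrt{k/q}\;Z_0+\sqrt{1-k/q}\,\max_{1\le j\le \lceil N/2\rceil}Z_j=(1+o_{\mathbb P}(1))\sqrt{2\log N},
$$

where the $Z_j$ are independent standard normals. So with high probability some unrepeated $Y_j$ satisfies $2\langle X_1,Y_j\rangle\ge(2-\eta)\ell$.

With high probability $X_1$ is not crowded, so (15) gives $Y_j\in B(X_1)$. Also $|X_1|^2=d+o_{\mathbb P}(\ell)$ and $2-\eta>a$, so (15) and (16) give $X_1\in B(Y_j)$.

By exchangeability, all four metrics have expectation tending to 1. They are bounded by 1, so they and their minima tend to 1 in probability. ∎
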